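# Lifting the facets of zero–one polytopes in blocks

Claude

*Autonomous unpublished manuscript*

A facet of a zero–one polytope may be lifted one variable at a time or, by Zemel's simultaneous procedure, a block of variables at a time. We determine how large the blocks must be if the resulting inequalities are to approximate all knapsack polytopes in $n$ variables arbitrarily well. The variables may be taken in any order and complemented at will. If every stage must be a facet of a full dimensional subpolytope, the threshold is $n$: for fixed $0<\delta<1$ and large $n$, blocks of $(1-\delta)n$ variables have worst-case ratio between $1+\Omega(\delta^{15})$ and $1/(1-\delta)$. If the stages need only be undominated liftings, starting from a single tight point, the threshold is $n/2$. Blocks of $\lfloor n/2\rfloor+1$ variables then give every facet, other than a bound, of every full dimensional zero–one polytope. Blocks of $(\frac12-\delta)n$ variables leave a ratio of $1+\Omega(\delta^2)$ on knapsack polytopes.

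*Key words:* Zero–One Programming, Knapsack Polytope, Facets, Sequential Lifting, Simultaneous Lifting.

## 1. Introduction

Let $N=\{1,\dots,n\}$, let $G_I\subseteq\{0,1\}^N$, and assume that $G=\operatorname{conv}(G_I)$ is full dimensional. To *lift* an inequality is to start with some variables fixed at 0 or 1, and to compute their coefficients as they are freed, until one has an inequality

$$bx\le b_0 \tag{1}$$

valid for $G$. We ask how much is lost when at most $k$ variables are freed at a time.

We measure the loss for *monotone* polytopes, those for which $x\in G$ and $0\le y\le x$ imply $y\in G$. The *ratio* of a relaxation $R$, with $G\subseteq R\subseteq\mathbb R^N_+$, is the least $\rho$ such that $R\subseteq\rho G$. Equivalently, it is the largest integrality gap of $R$ over nonnegative objectives. Our main concern is the knapsack polytope

$$P=\operatorname{conv}\{x\in\{0,1\}^N \mid ax\le a_0\},\qquad 0<a_j\le a_0 .$$

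Sequential lifting, the case $k=1$, was developed by Padberg [14], Balas [1], Wolsey [16] and others. It has been a basic computational tool since the work of Crowder, Johnson and Padberg [7]. Zemel [17] described all liftings of a block of variables by means of one polyhedron. He showed that blocks of two variables give no new facets, and that larger blocks can. The cost of his procedure is an integer program for each subset of the block, so one would like to keep the blocks small. Balas and Zemel studied simultaneous liftings of minimal covers [2], and showed that unrestricted lifting and complementing yields all facets of positive 0–1 programs [3]. Easton and Hooker [9] gave fast methods for lifting sets of variables with a common coefficient.

The negative results known to us concern particular families, or the size of a description. Gu, Nemhauser and Savelsbergh [12] and Hunsaker and Tovey [13] proved exponential lower bounds for branch-and-cut with classes of lifted cover inequalities. Bienstock and McClosky [5] showed that inequalities with integer coefficients at most $n^{1-\theta}$, for fixed $\theta>0$, can leave a ratio near 2. Faenza and Sanità [11] showed that a good approximation of $P$ in the original space can need superpolynomially many inequalities, although Bienstock [4] had given small approximate extended formulations. These results do not decide whether small blocks suffice. Even sequential lifting produces exponentially many facets and, with complementing, exponentially large coefficients [6].

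We show that small blocks do not suffice, and we find the exact thresholds.

* Suppose that every stage is a facet of a full dimensional subpolytope. Then the worst ratio over knapsack polytopes tends to 1 if and only if $k/n\to1$ (Theorems 1 and 3, Corollary 1). Thus no fixed fraction of the variables can be kept out of the largest block, even if one asks only for an approximation scheme.
* Suppose that we start from a tight point and accept any undominated lifting at each stage. Then $k=\lfloor n/2\rfloor+1$ gives every facet of $G$ other than a bound (Theorem 2). For $k\le(\frac12-\delta)n$ the worst ratio over knapsack polytopes stays bounded away from 1 (Theorem 4).

The gaps that we obtain for knapsack polytopes are independent of $n$, but they are numerically very small. For monotone polytopes in general, lifting through facets has worst ratio at least $\frac16\sqrt{n/k}$ (Example 1). All these bounds concern what the procedures can generate, with unlimited time for the choice of order and coefficients. They do not cover inexact liftings that fail to be undominated.

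Section 2 gives the definitions and the upper bounds. Section 3 constructs the knapsack polytopes used for the lower bounds, which are proved in Section 4. We end with two examples.

## 2. Lifting in blocks

A *subcube* is a face of $[0,1]^N$. Its variables are either *free* or *fixed*. A *lifting sequence* with *seed size* $s$ and *block size* $k$ is a chain of subcubes

$$Q_1\subset Q_2\subset\dots\subset Q_p=[0,1]^N,\qquad \dim Q_1\le s,\quad \dim Q_i-\dim Q_{i-1}\le k .$$

Let (1) be valid for $G$, and call a point of $G_I$ *tight* if it satisfies (1) with equality. The restrictions of (1) to $Q_1,Q_2,\dots$ are successive liftings of one another.

After complementing those new variables that were fixed at 1, the admissible coefficients at each step form Zemel's polyhedron

$$\mathrm{PL}=\Big\{b \;\Big|\; \sum_{j\in M}b_j\le\pi_M \text{ for all } M\Big\}.$$

Here $M$ runs over the subsets of the new variables that occur in feasible points, and $\pi_M$ is the least slack of the old inequality over those points [17, Theorem 1]. When the subpolytopes are full dimensional, the facets lifted from a facet correspond to the extreme points of PL [17, Theorem 2]. This suggests two definitions.

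**Definition 1.** A facet (1) of $G$ has *width at most $k$* if there is a lifting sequence, with seed size and block size $k$, such that for every $i$ the polytope $G\cap Q_i$ has dimension $\dim Q_i$ and (1) defines a facet of it.

**Definition 2.** A lifting sequence is *undominated* for (1) if both of the following hold:

(a) $Q_1$ contains a tight point;

(b) for each variable freed in passing from $Q_{i-1}$ to $Q_i$, some tight point of $Q_i$ gives it the value opposite to the one at which it was fixed.

Condition (b) says precisely that no coordinate of the chosen point of PL can be increased. Definition 2 does not require any stage to be a facet.

Facets obtained from a minimal cover by sequential up- and down-lifting, through full dimensional subpolytopes, have width 1. The property of Definition 1 that we use is the following.

> (∗) If $G\cap Q$ has dimension $\dim Q$ and (1) defines a facet of it, then every linear function that is constant on the tight points of $Q$ is, on the free variables of $Q$, a multiple of $b$.

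The first upper bound is the averaging argument familiar from the study of sparse cuts [8].

**Theorem 1.** *Let $G$ be monotone and let $1\le k\le n$. If $x$ satisfies all facets of $G$ of width at most $k$, then $(k/n)x\in G$.*

**Proof.** The facets $x_j\ge0$ have width 1, so $x\ge0$. Let $J\subseteq N$ with $|J|=k$, and let $x^J$ be obtained from $x$ by setting the coordinates outside $J$ to zero. Consider the subpolytope in which these coordinates are zero. Each of its facets, other than a nonnegativity constraint, lifts sequentially to a facet of $G$ with nonnegative coefficients [14]. The lifted facet has width at most $k$. Hence $x^J\in G$. The average of the points $x^J$ is $(k/n)x$. ∎

The second upper bound needs no monotonicity. Its proof adapts Plotkin's counting argument for binary codes [15].

**Theorem 2.** *Let* (1) *be a facet of $G$ other than a bound $x_j\ge0$ or $x_j\le1$. Then* (1) *has an undominated lifting sequence with seed size $0$ and block size $\lfloor n/2\rfloor+1$.*

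**Proof.** Put $k=\lfloor n/2\rfloor+1$, and let $V$ be the set of tight points. For a subcube $Q$, let $\operatorname{dist}(y,Q)$ be the number of fixed variables of $Q$ in which $y$ disagrees with $Q$.

Given $x\in V$, start from $Q=\{x\}$. As long as some $y\in V$ has $0<\operatorname{dist}(y,Q)\le k$, free the variables in which $y$ disagrees with $Q$. Each such step satisfies (b). Let $C(x)$ be the final subcube. Since $V$ lies in no proper subcube, it suffices to prove that $V\subseteq C(x)$ for some $x$. Suppose not.

If $y\in V\cap C(x)$, then $C(y)\subseteq C(x)$. Indeed, a tight point within distance $k$ of a subcube of $C(x)$ is within distance $k$ of $C(x)$, and so belongs to $C(x)$. Let $C_i=C(x^i)$, $i=1,\dots,p$, be the distinct maximal subcubes of this form. They cover $V$, so $p\ge2$. Also $x^j\notin C_i$ for $i\ne j$. Therefore

$$\sum_{i\ne j}\operatorname{dist}(x^j,C_i)\ge(k+1)\,p(p-1). \tag{2}$$

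Consider a variable that is free in some $C_l$. If $h$ of the points $x^i$ agree with $x^l$ in this variable, then it contributes to the sum at most

$$2h(p-h)-(p-h)=\tfrac12(2h-1)(2p-2h)\le\tfrac12\,p(p-1).$$

The last inequality holds because the two integer factors add up to $2p-1$.

Each of the remaining variables contributes at most $p^2/2$. Let $e$ be their number. The projection of $V$ on these variables has at most $p$ points, and has dimension at least $e-1$. So $e\le p$. The sum in (2) is thus at most

$$\tfrac n2\,p(p-1)+\tfrac12ep\le\big(\tfrac n2+1\big)p(p-1).$$

This gives $k\le n/2$, a contradiction. ∎

## 3. A family of knapsack polytopes

Like those of [11], our knapsacks have a few heavy items and many equal light ones. A choice of heavy items leaves a residual capacity, which is filled with the most profitable light items.

The light items fall into $r$ groups with different profits. The heavy items are arranged so that the profit on each group is tied to the profit on the first group. The tie can be seen only by comparing solutions that contain very few light items with solutions that contain all of them.

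We identify sets with incidence vectors, and write $c(T)=\sum_{j\in T}c_j$. All constants in $O(\cdot)$ are absolute. Fix integers $r\ge2$, $q\ge r+2$ and $m\ge q$, and put $t=\lfloor m/q\rfloor$. Then $qt\le m\le2qt$.

*Light items.* These form disjoint sets $S_1,\dots,S_r$ of $m$ items each, with union $S$. An item $j\in S_i$ has weight $a_j=1$ and profit $c_j=1/i$. Let $F(z)$ be the largest profit of at most $z$ light items, and let $\Phi=F(rm)$. Define

$$\alpha=t,\qquad \alpha'=2t,\qquad \beta_i=im-t,\qquad \beta_i'=im-(i+1)t\qquad(2\le i\le r).$$

Each of these numbers has the form $(i-1)m+h$ with $t\le h\le m-t$, where $i=1$ for $\alpha$ and $\alpha'$. We say that it *falls in $S_i$ with offset $h$*. The value of $F$ at each of them is at least $t$. Also $F(\alpha')-F(\alpha)=t=F(\beta_i)-F(\beta_i')$, so that

$$F(\alpha)+F(\beta_i)=F(\alpha')+F(\beta_i'). \tag{3}$$

*Heavy items.* Let $p_i$ be the number obtained by reading the binary digits of $i$ in base 3. Then $p_i\le i^2$, and $p_j+p_l=2p_i$ only when $i=j=l$, as one sees digit by digit [10]. Put

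$$K=5r^2,\qquad M=20K,\qquad U=4rm.$$

Each heavy item has a *height* $d_j$ and two further numbers $z_j$ and $f_j$. They are given in the following table, where $2\le i\le r$.

| items | $d_j$ | $z_j$ | $f_j$ |
|---|---|---|---|
| *base* items, three or four of each height | $-M,\dots,M$ | $0$ | $0$ |
| two *top* items | $2M$ | $0$ | $0$ |
| $u$ | $2M-K$ | $\alpha$ | $F(\alpha)$ |
| $u_i'$ | $2M-3K-p_i$ | $\alpha'$ | $F(\alpha')$ |
| $v_i'$ | $2M-7K-p_i$ | $\beta_i'$ | $F(\beta_i')$ |
| $v_i$ | $2M-9K-2p_i$ | $\beta_i$ | $F(\beta_i)$ |
| $w_i$ | $-4M+10K+2p_i$ | $rm$ | $\Phi-F(\alpha)-F(\beta_i)$ |

The items $u,u_i',v_i,v_i'$ are called *marked*. The marked items and the top items are called *upper*; their heights lie in $(\frac32M,2M]$. Note that $-t\le f_j\le\Phi$ for every heavy item. The weights and profits are

$$a_j=(20M+d_j)U-z_j,\qquad c_j=(4M+1+d_j)\Phi-f_j,$$

and we set

$$a_0=60MU,\qquad c_0=(12M+3)\Phi .$$

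Let $P$ be the resulting knapsack polytope. It has $H=O(r^2)$ heavy items and $n=rm+H$ variables. The optional fourth base items serve only to adjust $n$ modulo $r$.

For a feasible set $L$ of heavy items, define its *deficit* by

$$D(L)=c_0-c(L)-F\big(a_0-a(L)\big).$$

**Lemma 1.** *The deficit is zero for the following sets, and is at least $t$ for every other feasible set of heavy items:*

(a) *two base items and a third base or upper item $j$, with total height $0$;*

(b) *two base items and a third base or top item, with total height $-1$;*

(c) *the two top items;*

(d) *the triples $\{w_i,u,v_i\}$ and $\{w_i,u_i',v_i'\}$.*

*In case* (a) *the residual capacity is $z_j$. In the other cases it is at least $rm$.*

**Proof.** Every heavy item weighs more than $16MU$ and at most $22MU$. So no four of them fit, and any two leave room for all light items. If $|L|\le2$, then $D(L)=2(6M+1)\Phi-c(L)$. A top item has profit $(6M+1)\Phi$, and every other heavy item has profit smaller by at least $K\Phi-t\ge t$. This settles the case $|L|\le2$.

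Let $|L|=3$ and put $\ell=-d(L)$. The residual capacity is $\ell U+z(L)$, where $0\le z(L)<U$. Hence $L$ is feasible exactly when $\ell\ge0$, and then

$$D(L)=\ell\Phi+f(L)-F\big(\ell U+z(L)\big).$$

Suppose first that $L$ contains no $w_i$. Feasibility then allows at most one upper item, so $f(L)=F(z(L))$. If $\ell=0$, the deficit is zero and we are in case (a). If $\ell\ge1$, the deficit is $(\ell-1)\Phi+F(z(L))$. This is zero in case (b), and at least $t$ otherwise.

Now suppose that $w_i\in L$. Then $D(L)=(\ell-1)\Phi+f(L)$. If the other two items are not both upper, then $\ell\ge M-11K=9K$, and so $D(L)\ge t$.

If both are upper, write their heights as $2M-\kappa_1K-e_1$ and $2M-\kappa_2K-e_2$, with $\kappa_1,\kappa_2\in\{0,1,3,7,9\}$ and $0\le e_1,e_2\le2r^2$. Then

$$\ell=(\kappa_1+\kappa_2-10)K+(e_1+e_2-2p_i),\qquad |e_1+e_2-2p_i|<K .$$

Feasibility forces $\kappa_1+\kappa_2\ge10$, so both items are marked. If $\ell\ge1$, then $D(L)\ge f(L)\ge-t+2t=t$. If $\ell=0$, then $\{\kappa_1,\kappa_2\}$ is $\{1,9\}$ or $\{3,7\}$, and $e_1+e_2=2p_i$. By the choice of the $p_i$ we are in case (d). The deficit is then zero by (3). ∎

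In particular, $\max\{cx\mid x\in P\}=c_0$. Call the sets (a)–(d) *critical*; there are $\nu=O(M^2)$ of them. The *label* of a critical set is its residual capacity in case (a), and $\infty$ in the other cases. The labels are therefore $0,\alpha,\alpha',\beta_i,\beta_i'$ and $\infty$, and each of them occurs.

To a critical set $L$ we assign a point $y_L$, which agrees with $L$ on the heavy items. On the light items it is 0 if the label is 0, and 1 if the label is $\infty$. If the label falls in $S_i$ with offset $h$, then $y_L$ equals 1 on $S_1,\dots,S_{i-1}$, equals $h/m$ on $S_i$, and equals 0 on the later groups. In every case $y_L\in P$ and $cy_L=c_0$. Let $\bar x$ be the average of the points $y_L$.

**Lemma 2.** *Let $\varepsilon\ge0$, let $bx\le c_0$ be valid for $P$, and suppose that $b\bar x\ge(1-\varepsilon)c_0$. Then $\|b-c\|_1=O(\varepsilon r^{11}q^2t)$.*

**Proof.** Put $\Delta=b-c$ and $\sigma=\varepsilon\nu c_0$. Since $\Phi\le rm\le2rqt$, we have $\sigma=O(\varepsilon r^7qt)$. Every $y_L$ satisfies the inequality with slack at most $\sigma$, so $|\Delta y_L|\le\sigma$.

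*Base and top items.* Two base items of equal height can be completed to critical sets of label 0 by the same pair. Their values of $\Delta$ therefore differ by $O(\sigma)$. Write $\Delta_{(d)}$ for the value on one base item of height $d$, and put $\theta=\Delta_{(1)}$. The triples with heights $(0,0,0)$, $(d,-d,0)$ and $(d,1,-d-1)$ give

$$\Delta_{(0)}=O(\sigma),\qquad \Delta_{(-d)}=-\Delta_{(d)}+O(\sigma),\qquad \Delta_{(d+1)}=\Delta_{(d)}+\theta+O(\sigma).$$

Thus $\Delta_{(d)}=d\theta+O(M\sigma)$. The triples with heights $(2M,-M,-M)$ show that $\Delta_j=2M\theta+O(M\sigma)$ on the top items. A triple with heights $(0,0,-1)$ gives $\Delta(S)=\theta+O(\sigma)$, and the set (c) gives $4M\theta+\Delta(S)=O(M\sigma)$. Hence $\theta=O(\sigma)$ and $\Delta(S)=O(\sigma)$. It follows that $\Delta_j=O(M\sigma)$ on all base and top items.

*The other heavy items.* Let $\mu_i$ be the mean of $\Delta$ on $S_i$. Let $E(z)$ be the contribution of the light items to $\Delta y_L$ when $L$ has label $z$. Every marked item $j$ lies in a set of type (a), so

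$$\Delta_j=-E(z_j)+O(M\sigma).$$

Comparing the two triples (d) that contain $w_i$, we obtain

$$t\mu_1-it\mu_i=\big[E(\alpha')-E(\alpha)\big]-\big[E(\beta_i)-E(\beta_i')\big]=O(M\sigma).$$

So $\mu_i=\big(\mu_1+O(M\sigma/t)\big)/i$. Since $m\sum_i\mu_i=\Delta(S)=O(\sigma)$, all the $\mu_i$ are $O(M\sigma/t)$. Therefore $\Delta_j=O(rqM\sigma)$ on the marked items and, by (d), on the items $w_i$.

*Light items.* Fix $i$, and let $\bar b$ be the mean of $b$ on $S_i$. Let $\psi(h)$ be the sum of the $h$ largest numbers $b_j-\bar b$, $j\in S_i$. The function $\psi$ is concave and vanishes at $0$ and $m$. Its maximum is $\frac12\sum_{j\in S_i}|b_j-\bar b|$.

Take a critical set $L$ whose label falls in $S_i$, with offset $h$. In $y_L$, replace the part on $S_i$ by the $h$ items with largest $b_j$. The new point is feasible, so $\psi(h)\le\sigma$. As $t\le h\le m-t$, concavity gives $\max\psi\le\sigma m/t\le2q\sigma$. Consequently

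$$\sum_{j\in S_i}|\Delta_j|\le4q\sigma+m|\mu_i|=O(qM\sigma).$$

Adding the three estimates, we get $\|\Delta\|_1=O(M^2\sigma+r^2qM\sigma)=O(r^4q\sigma)$. ∎

From now on let

$$\varepsilon=\gamma_0\,r^{-13}q^{-2},\qquad \hat x=\bar x/(1-\varepsilon),$$

where the absolute constant $0<\gamma_0<1$ is so small that Lemma 2 gives $\|b-c\|_1\le t/(4r^2)$. Then

$$c\hat x\ge(1+\varepsilon)\max\{cx\mid x\in P\}. \tag{4}$$

Consider any valid inequality that $\hat x$ violates. Its right-hand side is positive, because $P$ contains 0 and the unit vectors, and $\hat x\ge0$. We may therefore scale it to the form $bx\le c_0$, and Lemma 2 applies.

Call a light item *regular* if $|b_j-c_j|<1/(2r^2)$. At most $t/2$ light items are not regular. The coefficients of regular items are positive, and those in $S_i$ are strictly larger than those in $S_{i+1}$. This already shows that the inequality is neither a bound nor the knapsack constraint. Hence

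$$0\le\hat x\le1,\qquad a\hat x\le a_0. \tag{5}$$

**Lemma 3.** *Let $bx\le c_0$ be valid for $P$ and violated by $\hat x$, and let $T$ be a tight set. Then the heavy part of $T$ is critical; we give $T$ its label. Moreover:*

(i) *If the label is $0$, then $T$ contains no light item. If it is $\infty$, then $T$ contains every regular item.*

(ii) *If the label falls in $S_i$ with offset $h$, then $T$ contains all regular items of the earlier groups and none of the later groups. It contains between $h-t/2$ and $h+t/2$ regular items of $S_i$.*

(iii) *For each $\lambda>0$, the number of light items $j\in T$ with $b_j=\lambda$ depends only on the label.*

**Proof.** Since $c(T)\ge c_0-\|b-c\|_1>c_0-t$, the heavy part is critical by Lemma 1. The light part maximizes $b$ within the residual capacity. For label 0 it is empty. For label $\infty$ it contains every light item with a positive coefficient.

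For any other label $z$ we have $z\le rm-t$, so more than $z$ light items have positive coefficients. The light part then consists of $z$ items with the largest coefficients. These observations prove (i) and (iii). Statement (ii) follows from the order of the regular coefficients, since $t\le h\le m-t$ and at most $t/2$ items are not regular. ∎

## 4. The lower bounds

The next lemma shows that an inequality violated by $\hat x$ can be a facet only on small subcubes and on very large ones.

**Lemma 4.** *Let $bx\le c_0$ be valid for $P$ and violated by $\hat x$. Let $Q$ be a subcube such that $P\cap Q$ has dimension $\dim Q$ and the inequality defines a facet of it. Then either the regular items that are free in $Q$ all lie in one group, or all regular items of $S_2\cup\dots\cup S_r$ are free in $Q$.*

**Proof.** Suppose that two regular items $j$ and $j'$ of different groups are free. Define $\varphi$ on the light items by $\varphi_l=1$ if $b_l=b_j$, and $\varphi_l=0$ otherwise. Then $\varphi_j=1$ and $\varphi_{j'}=0$, whereas $b_{j'}>0$. By (∗), no extension of $\varphi$ to the heavy items is constant on the tight sets of $Q$.

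By Lemma 3(iii), the value of $\varphi$ on the light part of a tight set with label $z$ is a number $g(z)$, and $g(0)=0$. Put $g(z)=0$ for any label that no tight set carries.

Assume that no tight set of $Q$ has label $\infty$. All of them then have heavy part of type (a). Put $\varphi_l=-g(z_l)$ on the marked items, and $\varphi_l=0$ on the other heavy items. Then $\varphi$ vanishes on all tight sets of $Q$, which is impossible.

Assume next that no tight set of $Q$ has label $0$, $\alpha$ or $\alpha'$. For each $i$ put

$$\varphi_{v_i}=g(\infty)-g(\beta_i),\qquad \varphi_{v_i'}=g(\infty)-g(\beta_i'),$$

$$\varphi_{w_i}=-\varphi_{v_i},\qquad \varphi_{u_i'}=\varphi_{v_i}-\varphi_{v_i'},$$

and put $\varphi_l=0$ on the other heavy items. This function vanishes on the critical sets of types (b), (c) and (d). The sets of type (a) that occur in $Q$ consist of two base items and some $v_i$ or $v_i'$. So $\varphi$ equals $g(\infty)$ on all tight sets of $Q$, which is again impossible.

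Thus $Q$ contains a tight set with label $\infty$ and a tight set with label $0$, $\alpha$ or $\alpha'$. By Lemma 3, every regular item of $S_2\cup\dots\cup S_r$ belongs to the first and not to the second. All these items are therefore free. ∎

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For every $0<\delta<1$ and every $n\ge1/(\gamma\delta^3)$, there are a knapsack polytope $P$ in $n$ variables, an objective $c\ge0$ and a point $\hat x\in[0,1]^n$ such that:*

(a) *$\hat x$ satisfies the knapsack constraint and every facet of $P$ of width at most $(1-\delta)n$;*

(b) *$c\hat x\ge(1+\gamma\delta^{15})\max\{cx\mid x\in P\}$.*

*The weights are integers of size $O(n/\delta^2)$, and all but $O(\delta^{-2})$ of them equal $1$.*

**Proof.** Take $r=\lceil4/\delta\rceil$ and $q=r+2$ in Section 3. Choose $m$ and the number of base items so that there are $n$ variables. If $\gamma$ is small enough, then $m\ge3H$, $m\ge q$ and $\varepsilon\ge\gamma\delta^{15}$. Statement (b) follows from (4), and $\hat x$ satisfies the bounds and the knapsack constraint by (5).

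Consider a facet violated by $\hat x$, and a lifting sequence for it as in Definition 1. By Lemma 4, every subcube of the sequence has dimension at most $m+t/2+H$ or at least $(r-1)m-t/2$. The whole cube is of the second kind. So the seed, or one of the blocks, has size at least

$$(r-2)m-t-H=n-(2m+t+2H)\ge n-3m\ge(1-3/r)\,n>(1-\delta)n. \qquad ∎$$

Theorems 1 and 3 together give the first threshold.

**Corollary 1.** *Let $\rho(n,k)$ be the worst ratio, over knapsack polytopes in $n$ variables, of the relaxation formed by the facets of width at most $k$. For any sequence of integers $1\le k_n\le n$, we have $\rho(n,k_n)\to1$ if and only if $k_n/n\to1$. The same holds if the knapsack constraint is added to the relaxation.*

We now turn to undominated sequences. Here two groups of light items are enough. The seed may be any valid inequality that is attained with equality.

**Theorem 4.** *There is an absolute constant $\gamma>0$ with the following property. For every $0<\delta<\frac12$ and every $n\ge1/(\gamma\delta)$, there are a knapsack polytope $P$ in $n$ variables, an objective $c\ge0$ and a point $\hat x\in[0,1]^n$ such that:*

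(a) *$\hat x$ satisfies the knapsack constraint, and every valid inequality that has an undominated lifting sequence with seed size $s$ and block size $k$, where $s+k\le(\frac12-\delta)n$;*

(b) *$c\hat x\ge(1+\gamma\delta^2)\max\{cx\mid x\in P\}$.*

**Proof.** Take $r=2$ and $q=\lceil8/\delta\rceil$. Then $H$ is bounded by an absolute constant and $\varepsilon=\Omega(\delta^2)$. In view of (4) and (5), it remains to consider a valid inequality violated by $\hat x$, together with an undominated lifting sequence for it.

Call a tight set *early* if its label is $0$, $\alpha$ or $\alpha'$, and *late* otherwise. By Lemma 3, an early set contains no regular item of $S_2$, and misses at least $m-3t$ regular items of $S_1$. A late set contains all regular items of $S_1$, and at least $m-4t$ regular items of $S_2$.

Let $T_0$ be a tight set in $Q_1$. If $T_0$ is early, let $R$ be the set of regular items of $S_2$. If $T_0$ is late, let $R$ be the set of regular items of $S_1$. In either case, a tight set that differs from $T_0$ on $R$ is of the opposite kind. It therefore differs from $T_0$ on at least $m-4t$ items of $R$.

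If all of $R$ is free in $Q_1$, then $s\ge m-t/2$. Otherwise, let $Q_i$, $i\ge2$, be the first subcube in which a further item of $R$ is freed. By Definition 2(b), $Q_i$ contains a tight set that differs from $T_0$ in this item. So at least $m-4t$ items of $R$ are free in $Q_i$. At most $s$ of them are free in $Q_{i-1}$. In both cases

$$s+k\ge m-4t\ge\tfrac12(n-H)(1-\delta/2)>(\tfrac12-\delta)n,$$

provided that $\gamma$ is small enough. ∎

**Remark.** Theorem 4 shows that the factor $\frac12$ in Theorem 2 is best possible. This remains so for knapsack polytopes, and even if one asks only for an approximation scheme in place of all facets. We do not know the best exponents of $\delta$ in Theorems 3 and 4.

## 5. Examples

**Example 1.** For monotone polytopes in general, the facets of small width can have an unbounded ratio.

Let $1\le k\le n$, and split $N$ into $r=\lfloor\sqrt{n/k}\rfloor$ groups of as nearly equal size as possible. Call a group *crowded* at a 0–1 point if it contains more than $k$ ones. Let $G_I$ consist of the points with at most one crowded group. Every point of $G$ satisfies

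$$\sum_jx_j\le\lceil n/r\rceil+(r-1)k\le3\sqrt{nk}.$$

We claim that the point $(\frac12,\dots,\frac12)$ satisfies every facet of width at most $k$. The ratio of these facets is then at least $\frac16\sqrt{n/k}$.

Let (1) be such a facet. We may assume $b\ge0$, since the only other facets are the nonnegativity constraints. Let $A_i$ be the sum of the $k$ largest coefficients in group $i$, and let $B_i$ be the sum of the others. Then

$$b_0=\sum_iA_i+\max_iB_i .$$

At a tight point, an uncrowded group contributes exactly $A_i$, and a crowded group has all its variables with positive coefficients equal to 1.

Call a group *long* if it has more than $2k$ positive coefficients. A group that is not long has $B_i\le A_i$. If at most two groups are long, then $\sum_jb_j\le2b_0$, which is the claim.

Take a lifting sequence as in Definition 1, and a tight point $x^0\in Q_1$. Let $i$ be a long group that is not crowded at $x^0$. Let $Q$ be the first subcube of the sequence in which a variable of group $i$ with a positive coefficient is free. At most $k$ such variables are free in $Q$, and at most $k$ equal 1 at $x^0$. So group $i$ is crowded at no tight point of $Q$. Its contribution is therefore constant on these points. By (∗), no other group has a free variable with a positive coefficient in $Q$.

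This conclusion cannot hold for two different groups, because a variable stays free once it has been freed. Hence at most one long group is uncrowded at $x^0$. At most one group is crowded at $x^0$, and the claim follows.

With Theorem 1, the worst ratio of the facets of width at most $k$, over all monotone polytopes, lies between $\frac16\sqrt{n/k}$ and $n/k$. It is bounded if and only if $k=\Omega(n)$. Its exact order remains open.

**Example 2.** The two kinds of lifting can need very different block sizes for the same facet.

Take the polytope of Theorem 3. The point $\bar x$ lies on its boundary and has positive coordinates, so every facet through $\bar x$ has a positive right-hand side. By Lemma 2 with $\varepsilon=0$, the only such facet is $cx\le c_0$. This facet is violated by $\hat x$, so its width is at least $(1-3/r)n$.

Now start from a tight point with label 0. Run through the tight points in order of increasing label, each time freeing the variables needed to include the next one. When a label that falls in $S_i$ is reached, all items of $S_1,\dots,S_{i-1}$ are already free. When the label $\infty$ is reached, all light items are free. Each step therefore frees at most $m$ light items and six heavy ones. We obtain an undominated lifting sequence with block size $m+6\le n/r+6$.
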